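# Sharp $L_p$ Errors in Density Ratio Estimation: Which $f$-Divergence Loss Functions Are Equivalent?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density ratio estimation (DRE) is commonly performed by minimizing an $f$-divergence loss. Kitazawa (2025) asked how large the error is at the actual pair of distributions, how the Kullback–Leibler (KL) divergence determines the sample size, and whether different losses are statistically equivalent. We answer these questions for all losses that are convex in the log-ratio, in the worst case over models of given size and accuracy. For every pair of distributions and every $p$, one explicit quantity bounds the $L_p$ error from above and below. No smoothness or boundedness of the ratio is assumed. The formula classifies the losses. For well-specified models and equal sample sizes, only the logistic loss is optimal when $p<2$. When $p\ge2$, only the KL loss is optimal for all pairs of sample sizes. Under misspecification no such loss is optimal, and the extra sample size can be exponential in the product of the dimension and the KL divergence. We construct a selection rule that is optimal at every pair of distributions, up to an absolute constant.

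## 1 Introduction

The goal of DRE is to recover $r=dQ/dP$ from a sample of $P$ and a sample of $Q$. It underlies covariate shift adaptation, mutual information estimation and generative modeling (Sugiyama et al., 2012; Nowozin et al., 2016). The standard method minimizes a loss obtained from the variational form of an $f$-divergence (Nguyen et al., 2010). The same loss, evaluated on validation data, decides when to stop training.

Kitazawa (2025) raised three questions about this method.

1. What is its error at the actual distributions, as opposed to the least favorable ones?
2. How does the KL divergence determine the required sample size?
3. Do different losses have equivalent $L_p$ errors?

That paper derives loss-independent bounds for estimators assumed to lie close to an interpolant of the true ratio. It identifies the lack of overlap between the two samples as the obstacle to analyzing the empirical loss itself.

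We analyze the empirical loss itself, and overlap turns out to determine the answer. A loss weights errors by an *information measure* $\nu=r^2f''(r)P$. A model with $k$ degrees of freedom can separate the two samples on a region where they overlap in $k$ points. Doing so lowers the empirical loss by about the $\nu$-mass of that region. The loss cannot rule out any error that costs less than this gain, and it does rule out errors that cost much more.

Our contributions are as follows.

1. We give matching upper and lower bounds on the $L_p$ error of each loss at each pair $(P,Q)$ (Theorem 3.3).
2. We find the best error achievable by any method, and a rule that attains it (Theorem 3.5).
3. We determine which losses are equivalent and which are optimal (Theorem 3.6).
4. We derive exact sample-size exponents in terms of the KL divergence and the dimension (Section 3.2).

**Related Work.** Finite-sample upper bounds for these losses were proved by Nguyen et al. (2010) and Kato and Teshima (2021) under boundedness conditions. Bach (2026) and Holzmann and Meister (2026) obtain rates for other estimators. The difficulty of DRE between distant distributions was emphasized by Rhodes et al. (2020).

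Losses have mainly been compared through their asymptotic variance in regular parametric models, where the logistic loss is optimal (Bennett, 1976; Meng and Wong, 1996; Qin, 1998; Kanamori et al., 2010; Chehab et al., 2023). The overlap of $P$ and $Q$ already appears in those variance formulas. Menon and Ong (2016) explain how $f''$ determines which values of the ratio a loss emphasizes.

For a single expectation, Chatterjee and Diaconis (2018) showed that importance sampling needs about $e^{\mathrm{KL}}$ samples. Block and Shetty (2026) study normalizing constants, and McAllester and Stratos (2020) study the divergence itself. Han and Wellner (2019) show how heavy-tailed noise slows down least squares, an effect related to ours. To our knowledge, neither a two-sided formula for the error of DRE losses nor a classification of these losses was known.

## 2 Preliminaries: Notation, Setup, and Loss Functions

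### 2.1 Notation and Setup

**Notation.** The letters $c,C$ denote positive absolute constants. We write $u\asymp v$ if $u/v$ is bounded away from $0$ and $\infty$, and $u\wedge v=\min(u,v)$. The norm of $L_p(P)$ is $\|\cdot\|_p$.

**Setup.** Let $P$ be a nonatomic probability measure on $\Omega$, and let $Q$ have density $r$ with respect to $P$, where $0<r<\infty$. Fix $1\le p<\infty$ with $\|r\|_p<\infty$. We observe independent samples $X_1,\dots,X_R\sim P$ and $Y_1,\dots,Y_S\sim Q$. Let $P_s$ be the probability measure proportional to $r^sP$, so that $P_1=Q$.

**Preliminary Concepts.** A *top set* is a set $E$ with $\{r>t\}\subseteq E\subseteq\{r\ge t\}$ for some $t\ge0$. Since $P$ is nonatomic, top sets of any prescribed mass exist. We also use Lyapunov's convexity theorem in the following form. Given finitely many finite measures that are absolutely continuous with respect to $P$, and an integer $J$, there is a partition of $\Omega$ into $J$ sets that each carry a fraction $1/J$ of every one of these measures.

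### 2.2 DRE with $f$-Divergence Loss Functions

Let $f\in C^2(0,\infty)$ with $f''>0$, and let $f^*$ be its convex conjugate. The loss of a positive function $\phi$ is
$$
\mathcal L_f(\phi)=\frac1R\sum_{i=1}^R f^*\big(f'(\phi(X_i))\big)-\frac1S\sum_{j=1}^S f'(\phi(Y_j)).
$$

**Definition 2.1 (Models).** Let $k\ge2$, $0\le\varepsilon\le1$ and $B\ge1$. A set $\Phi$ of positive functions is a *$(k,\varepsilon,B)$-model* if the following hold.

- **Size.** For any $R+S$ points, there are at most $e^k$ members of $\Phi$ whose logarithms form a $1/(R+S)$-net of $\{\log\phi:\phi\in\Phi\}$ in the maximum norm over those points.
- **Accuracy.** Some member satisfies $|\log(\phi/r)|\le\varepsilon$ everywhere.
- **Range.** Every member satisfies $|\log(\phi/r)|\le B$ everywhere.

The size condition holds for any set of at most $e^k$ functions. This covers early stopping by smallest validation loss, for any network and optimizer: condition on the training data and let $\Phi$ be the set of checkpoints. It also holds with $k=O(V\log(B(R+S)))$ for networks of pseudo-dimension $V$ (Anthony and Bartlett, 1999, Theorem 12.2). For infinite models we assume that minimizers exist and that the usual measurability conditions hold.

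**Definition 2.2 (Error of a loss).** For fixed $P,Q,R,S,k,\varepsilon,B$, let
$$
\mathrm{Err}_{f,p}=\inf_{M\ge0}\ \sup_{\Phi,\hat\phi}\ E\,\|\hat\phi\wedge M-r\|_p ,
$$
where $\Phi$ ranges over $(k,\varepsilon,B)$-models and $\hat\phi$ over minimizers of $\mathcal L_f$ in $\Phi$.

The distributions are fixed in this definition. The ceiling $M$ is the usual clipping of estimated weights. Without it, a model can take very large values on a set that contains no $X_i$. Our lower bound holds for every ceiling, including $M=\infty$ and data-dependent ones.

## 3 Main Results

### 3.1 Theoretical Results

**Assumption 3.1 (Assumption for the Loss).** The function $w(u)=u^2f''(u)$ is nondecreasing, and $w(u)/u$ is nonincreasing.

This says exactly that each term of the loss is convex in $\log\phi$. It holds for the $\alpha$-divergence losses $w(u)=u^\alpha$ with $0\le\alpha\le1$. These include reverse KL ($\alpha=0$), squared Hellinger ($\alpha=1/2$) and KL ($\alpha=1$). It also holds for the logistic, or GAN, loss $w(u)=u/(1+u)$. It fails for the Pearson $\chi^2$ loss.

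**Definition 3.2.** The *information measure* and the *overlap measure* are
$$
\nu=w(r)\,P,\qquad m=\min(R,Sr)\,P .
$$
Both are finite. Define
$$
\Delta=\sup\{\nu(E):m(E)\le k\},\qquad \delta=\Delta+\varepsilon^2\nu(\Omega),
$$
$$
\mathcal E_{f,p}=\sup\Big\{\|rh\|_p:\ 0\le h\le1,\ \int h^2\,d\nu\le\delta\Big\}.
$$

**Theorem 3.3 (Error of every loss).** Under Assumption 3.1, for all $P,Q,R,S,k,\varepsilon,B$ and $p$,
$$
c\,\mathcal E_{f,p}\ \le\ \mathrm{Err}_{f,p}\ \le\ CB\,\mathcal E_{f,p}.
$$
For $w(u)=u^\alpha$ with $0<\alpha<1$, the factor $B$ may be replaced by $1/\min(\alpha,1-\alpha)$.

The upper bound also holds for a model without the accuracy condition, with $\varepsilon^2\nu(\Omega)$ replaced by its smallest excess risk $\min_{\phi\in\Phi}E[\mathcal L_f(\phi)-\mathcal L_f(r)]$.

**Proposition 3.4 (Evaluating the error).** Let $E_f$ be a top set with $\nu(E_f)=\delta\wedge\nu(\Omega)$, and let $\tau=P_p(E_f)$. Then
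$$
\tau^{1/p}\le \mathcal E_{f,p}/\|r\|_p\le\tau^{1/\max(p,2)} .
$$
In particular, $\mathcal E_{f,p}=\|r1_{E_f}\|_p$ for $p\ge2$.

The benchmark for all methods depends only on the overlap:
$$
\mathcal E_p^*=\sup\Big\{\|rh\|_p:\ 0\le h\le1,\ \int h^2\,dm\le k\Big\}.
$$

**Theorem 3.5 (Optimal error).**

**(Upper Bound)** Let $\Phi$ be any set of at most $e^k$ nonnegative functions, and let $R,S\ge200k$. There is an estimator $\tilde\phi$, computed from $\Phi,k,p$ and the data, such that for every $(P,Q)$, with probability at least $1-e^{-k}$,
$$
\|\tilde\phi-r\|_p\le C\Big(\min_{\phi\in\Phi}\|\phi-r\|_p+\mathcal E_p^*\Big).
$$
If $\Phi$ satisfies the accuracy condition, the right side is at most $2C(\varepsilon\|r\|_p+\mathcal E_p^*)$.

**(Lower Bound)** For every $P,Q,R,S,k,\varepsilon$, there are a set $\Phi$ of at most $e^k$ functions and finitely many pairs $(P',Q')$ with the following properties. The densities $dP'/dP$ and $dQ'/dQ$ lie in $[7/8,9/8]$. The set $\Phi$ is a $(k,\varepsilon,1)$-model for each pair. Every estimator has expected $L_p(P')$ error at least $c(\varepsilon\|r\|_p+\mathcal E_p^*)$ at one of the pairs.

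Fix $p$ and $B$. Call two losses *equivalent* on a family of problems if $\mathrm{Err}_{f,p}\asymp\mathrm{Err}_{g,p}$ uniformly over the family. Call a loss *optimal* if $\mathrm{Err}_{f,p}/(\varepsilon\|r\|_p+\mathcal E^*_p)$ is bounded over the family. Each family below contains all $P,Q,k$ and all sample sizes, subject to the stated restrictions.

**Theorem 3.6 (Classification of losses).** Let $f$ and $g$ satisfy Assumption 3.1.

- **(a)** Let $R=S$, $\varepsilon=0$ and $p<2$. Then $f$ and $g$ are equivalent if and only if $f''\asymp g''$. The loss $f$ is optimal if and only if $f''(u)\asymp1/(u(1+u))$, as for the logistic loss.
- **(b)** Let $R=S$, $\varepsilon=0$ and $p\ge2$. Then $f$ is optimal if and only if $\sup_{u\le1}uf''(u)<\infty$. The losses are equivalent if and only if both are optimal or $f''\asymp g''$.
- **(c)** Let $R,S$ be arbitrary, $\varepsilon=0$ and $p\ge2$. Then $f$ is optimal if and only if $f''(u)\asymp1/u$, as for the KL loss.
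- **(d)** If $\varepsilon$ ranges over $[0,1]$, then $f$ is not optimal for any $p$, even when $R=S$.

### 3.2 Results for Specific Distributions

**Errors vs. the Sample Size.** Losses can have different rates of convergence at a single simple pair. Let $P$ be uniform on $(0,1)$, $R=S=N$, $n=N/k$ and $\varepsilon=0$. The orders of $\mathcal E_{f,p}$ are as follows.

| Ratio and norm | KL | Hellinger | Reverse KL | Logistic |
|---|---|---|---|---|
| $r(x)=2x$, $p=2$ | $n^{-1/2}$ | $n^{-3/8}$ | $n^{-1/4}$ | $n^{-1/2}$ |
| $r(x)=\frac23x^{-1/3}$, $p=1$ | $n^{-1/3}$ | $n^{-5/12}$ | $n^{-1/2}$ | $n^{-1/2}$ |

**Errors vs. the KL Divergence.** For the KL loss, the error is governed by a Neyman–Pearson testing problem.

**Corollary 3.7.** For the KL loss with $\varepsilon=0$, we have $\tau=\sup\{P_p(E):m(E)\le k\}$, and $\mathcal E_{f,1}=\sqrt\tau$ when $p=1$. If $R=S=N$, $n=N/k$ and $\ell=\log(dP_p/dP)$, then for every $t\ge0$,
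$$
P_p(\ell\ge\log n)\ \le\ \tau\ \le\ P_p(\ell>\log n-t)+e^{-t}+1/n .
$$

The mean of $\ell$ under $P_p$ is $\mathrm{KL}(P_p\|P)$. Whenever $\ell$ concentrates, the relative error therefore drops from order one to zero near $N=k\exp \mathrm{KL}(P_p\|P)$. For $p=1$ this is $N=k\,e^{\mathrm{KL}(Q\|P)}$.

**Errors vs. the Dimension.** The experiments of Kitazawa (2025) use shifted Gaussians, for which all exponents are explicit.

**Corollary 3.8.** Let $P=\mathcal N(0,I)$, $Q=\mathcal N(\mu e_1,I)$ and $D=\mathrm{KL}(Q\|P)=\mu^2/2\to\infty$. Let $w(u)=u^\alpha$ with $0\le\alpha\le1$. Suppose, up to rounding, that
$$
R=ke^{\beta_1^2D},\qquad S=ke^{\beta_2^2D},\qquad \varepsilon^2=e^{-\beta_3^2D},
$$
for fixed $\beta_1,\beta_2>0$ and $\beta_3\in(0,\infty]$. Then $\mathcal E_{f,p}/\|r\|_p$ is exponentially small in $D$ if
$$
\beta_1>p,\qquad \beta_2>p+1-2\alpha,\qquad \beta_3>p-\alpha .
$$
It tends to $1$ if any of these inequalities is strictly reversed.

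For Lipschitz functions of $d$ variables on a compact set, size and accuracy trade off as $\varepsilon\asymp k^{-1/d}$. Impose this trade-off, take $R=S=N$, and choose $k$ optimally. Then $\log k\sim d\beta_3^2D/2$, and the threshold is
$$
\frac{\log N}{D}=\max\{p,\ p+1-2\alpha\}^2+\frac d2\,(p-\alpha)^2. \tag{1}
$$
For the $L_1$ error, the KL loss needs $e^{D+o(D)}$ samples and the Hellinger loss needs $e^{(1+d/8)D+o(D)}$. For $p>1$, the product $dD$ appears in the exponent for every $\alpha\in[0,1]$.

This interaction is caused by the loss. The benchmark $\mathcal E^*_p$ is at most the KL value of $\mathcal E_{f,p}$ at $\varepsilon=0$. So for finite models, the rule of Theorem 3.5 needs only $e^{p^2D+o(D)}$ samples for every fixed $d$.

**A Fixed Model.** The results above concern the worst model of a given size. A particular model may need fewer samples and may rank the losses differently. Exponential differences occur even in the simplest one.

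**Proposition 3.9.** Take the Gaussian pair above in a fixed dimension, with $R=S=\lceil e^{\beta^2D}\rceil$, $\beta>0$ and $1/2\le\alpha\le1$. Minimize the $\alpha$-divergence loss over all $\phi$ with $\log\phi$ affine. If $\beta>\alpha$, then $\|\hat\phi-r\|_p/\|r\|_p\to0$ in probability. If $\beta<\alpha$, then with probability tending to one no minimizer has $\|\hat\phi-r\|_p\le\|r\|_p/6$.

## 4 Overview of Upper and Lower Bound Derivations

### 4.1 Reformulation of the Loss

Write $\phi=re^h$. Give the sample points the *loads* $\ell_X=w(r)/R$ and $\ell_Y=w(r)/(Sr)$. Differentiating the loss in $\log\phi$ gives
$$
\mathcal L_f(\phi)-\mathcal L_f(r)=\sum_i(\ell_X\,a)(X_i)+\sum_j(\ell_Y\,b)(Y_j), \tag{2}
$$
where
$$
a=\int_0^h\frac{w(re^t)}{w(r)}\,dt,\qquad b=-\int_0^h\frac{w(re^t)}{w(r)}\,e^{-t}\,dt .
$$
Each loaded sample is an unbiased estimate of $\nu$:
$$
E\sum_i(\ell_Xv)(X_i)=E\sum_j(\ell_Yv)(Y_j)=\int v\,d\nu .
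$$
Moreover, $\max(\ell_X,\ell_Y)=d\nu/dm$.

### 4.2 Bounds for a Given Loss

Call a point *heavy* if one of its two loads exceeds $\lambda=\delta/k$. The heavy set has $\nu$-mass at most $\Delta$, which limits what any model can gain there. Elsewhere the terms of (2) can be capped so that their variance is controlled by their mean. An offset symmetrization argument, as in Liang et al. (2015), gives the upper bound.

For the lower bound we tie each parameter of a log-linear model to two regions. In the first, one sample is likely to be absent, so the loss pushes the parameter away from its true value. In the second, that displacement produces a prescribed error.

### 4.3 Bounds for Arbitrary Estimators

The optimal rule uses the identity $E_P[\phi t]-E_Q[t]=E_P[(\phi-r)t]$, with test functions $t$ that detect $L_p$ distances between candidates. This is the minimum-distance idea of Yatracos (1985) and Goldenshluger (2009). We clip at empirical quantiles, estimate expectations by medians of means (see Lugosi and Mendelson, 2019), and penalize candidates whose expectations are hard to estimate. The lower bound follows Assouad's method (see Tsybakov, 2009).

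## 5 Conclusions

The guarantee that a loss provides at a given pair of distributions is determined by how much of its information measure lies where the samples barely overlap. This gives the dependence on the KL divergence and on the dimension, and it classifies the losses that are convex in the log-ratio.

Some limitations remain. Theorem 3.3 is a worst case over models, its two sides differ by a factor of order $B$, and its upper bound uses a ceiling tuned to $(P,Q)$. The rule of Theorem 3.5 needs neither $B$ nor this tuning, but it compares all pairs of candidates. The Pearson loss is not covered. Neither is the total variation loss, which depends only on the sign of $\phi-1$ and so cannot identify the ratio.

## References

- Anthony, M. and Bartlett, P. (1999). *Neural Network Learning: Theoretical Foundations.* Cambridge University Press.
- Bach, F. (2026). A spectral framework for closed-form relative density estimation. arXiv:2605.10668.
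- Bennett, C. (1976). Efficient estimation of free energy differences from Monte Carlo data. *J. Comput. Phys.* 22.
- Block, A. and Shetty, A. (2026). Partition function estimation under bounded $f$-divergence. arXiv:2602.23535.
- Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.
- Chehab, O., Hyvärinen, A. and Risteski, A. (2023). Provable benefits of annealing for estimating normalizing constants. *NeurIPS*.
- Goldenshluger, A. (2009). A universal procedure for aggregating estimators. *Ann. Statist.* 37.
- Han, Q. and Wellner, J. (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. *Ann. Statist.* 47.
- Holzmann, H. and Meister, A. (2026). Local polynomial density ratio estimation. arXiv:2609.38412.
- Johnson, W. and Schechtman, G. (1989). Sums of independent random variables in rearrangement invariant function spaces. *Ann. Probab.* 17.
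- Kanamori, T., Suzuki, T. and Sugiyama, M. (2010). Theoretical analysis of density ratio estimation. *IEICE Trans. Fundamentals* E93-A.
- Kato, M. and Teshima, T. (2021). Non-negative Bregman divergence minimization for deep direct density ratio estimation. *ICML*.
- Kitazawa, Y. (2025). Bounds on $L_p$ errors in density ratio estimation via $f$-divergence loss functions. *ICLR*. arXiv:2410.01516.
- Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.
- Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.* 19.
- McAllester, D. and Stratos, K. (2020). Formal limitations on the measurement of mutual information. *AISTATS*.
- Meng, X.-L. and Wong, W. H. (1996). Simulating ratios of normalizing constants via a simple identity. *Statist. Sinica* 6.
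- Menon, A. and Ong, C. S. (2016). Linking losses for density ratio and class-probability estimation. *ICML*.
- Nguyen, X., Wainwright, M. and Jordan, M. (2010). Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inform. Theory* 56.
- Nowozin, S., Cseke, B. and Tomioka, R. (2016). $f$-GAN: training generative neural samplers using variational divergence minimization. *NeurIPS*.
- Qin, J. (1998). Inferences for case-control and semiparametric two-sample density ratio models. *Biometrika* 85.
- Rhodes, B., Xu, K. and Gutmann, M. (2020). Telescoping density-ratio estimation. *NeurIPS*.
- Sugiyama, M., Suzuki, T. and Kanamori, T. (2012). *Density Ratio Estimation in Machine Learning.* Cambridge University Press.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation.* Springer.
- Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.

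## A Organization and Notation

Section B.1 contains auxiliary results. Sections B.2 and B.3 prove Theorem 3.3, Section B.4 proves Theorem 3.5, and Section B.5 proves Theorem 3.6. Section B.6 proves the results of Section 3.2.

We write $\bar h=|h|\wedge1$, $\Omega_+=\{Sr\ge R\}$, $\Omega_-=\Omega\setminus\Omega_+$, and
$$
\omega(x)=\sup\Big\{\|rh\|_p:\ 0\le h\le1,\ \int h^2d\nu\le x\Big\}.
$$
Thus $\mathcal E_{f,p}=\omega(\delta)$. Rescaling $h$ gives $\omega(tx)\le\sqrt t\,\omega(x)$ for $t\ge1$. We use the same rescaling for the other suprema of this form.

The benchmark $\mathcal E_p^*$ is the case $w(u)=\min(R,Su)$, $\varepsilon=0$ of Definition 3.2. By the Neyman–Pearson lemma, $0\le h\le 1$ and $\int h^2dm\le k$ imply $\int h^2d\nu\le\Delta$. Hence $\mathcal E^*_p\le\mathcal E_{f,p}$ for every $f$.

## B Proofs

### B.1 Auxiliary Results

**Lemma B.1.** Regard $a,b$ in (2) as functions of $h$.

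1. We have $\min(a,b)\ge-|h|$ and $a+b\ge\bar h^2/3$. Both $|a'|$ and $|b'|$ lie in $[e^{-|h|},e^{|h|}]$.
2. We have $|a'|\le e\max(1,a)$ and $|b'|\le e\max(1,b)$. If $h>1$, then $a>1$.
3. If $|h|\le1$, then $|a|,|b|,|a'+b'|\le2|h|$ and $a+b\le h^2$.
4. Suppose $B\ge1$ and $\min(a,b)\ge-B$. Put $\tilde a=a\wedge3B$, $\tilde b=b\wedge3B$ and $\rho=\tilde a+\tilde b$. Then
$$
\rho\ge\max(\tilde a,\tilde b)\,\bar h/3\ge\bar h^2/3,\qquad \tilde a^2+\tilde b^2\le18B\rho .
$$

*Proof.* For $t\ge0$, let $v(t)=e^{-t}w(re^t)/w(r)$ if $h\ge0$, and $v(t)=w(re^{-t})/w(r)$ if $h<0$. Then $v(0)=1$, $v$ is nonincreasing, and $e^tv(t)$ is nondecreasing. The pair $\{a,b\}$ equals $\{x,-y\}$, where
$$
x=\int_0^{|h|}e^tv(t)\,dt,\qquad y=\int_0^{|h|}v(t)\,dt .
$$
In particular $y\le|h|\le x$. Chebyshev's inequality for two nondecreasing functions gives
$$
x-y=\int_0^{|h|}(1-e^{-t})e^tv(t)\,dt\ \ge\ \frac x{|h|}\int_0^{|h|}(1-e^{-t})\,dt\ \ge\ x\bar h/3 .
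$$
Parts 1 and 3 follow from this, from $e^{-t}\le v\le1$, and from $e^t-1\le2t$ on $[0,1]$. For part 2, note that $x\ge e^{|h|-1}v(|h|)$ when $|h|\ge1$.

For part 4 put $\tilde x=x\wedge3B$, so that $\bar h\le\tilde x\le3B\bar h$. If $x>3B$, then $\rho\ge2B\ge\tilde x\bar h/3$. Otherwise the last display gives the same bound. Finally, $\tilde x^2+y^2\le2\tilde x^2\le6B\tilde x\bar h\le18B\rho$. ∎

**Lemma B.2.** Let $\lambda\ge\Delta/k$ and $H=\{\max(\ell_X,\ell_Y)>\lambda\}$. Then $\nu(H)\le\Delta$. If $|v_1|,|v_2|\le v$ and $V=\sum_i(\ell_Xv_1)(X_i)+\sum_j(\ell_Yv_2)(Y_j)$, then
$$
E|V-EV|\le4\int_Hv\,d\nu+\Big(2\lambda\int v^2d\nu\Big)^{1/2}.
$$

*Proof.* If $m(H)>k$, a subset of $H$ with overlap $k$ would have $\nu$-mass greater than $\lambda k\ge\Delta$. So $m(H)\le k$ and $\nu(H)\le\Delta$. For the second claim, bound the terms in $H$ by their absolute values and the remaining terms by their variance. ∎

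*Proof of Proposition 3.4.* The choice $h=1_{E_f}$ gives the lower bound. The density $dP_p/d\nu$ is proportional to $r^p/w(r)$, which is nondecreasing in $r$. By the Neyman–Pearson lemma, every feasible $h$ satisfies
$$
\int h^2dP_p\le\tau. \tag{3}
$$
Now use $h^p\le h^2$ if $p\ge2$, and Jensen's inequality if $p<2$. ∎

### B.2 Upper Bound in Theorem 3.3

Set $\lambda=\delta/k$ and take $H$ from Lemma B.2. The range condition is used only through $\min(a,b)\ge-B$. For $w(u)=u^\alpha$ with $0<\alpha<1$, this inequality holds for all $h$ with $B=1/\min(\alpha,1-\alpha)$, which gives the last sentence of the theorem.

**Step 1: a bounded minorant of the loss.** For $\phi\in\Phi$ define
$$
z=\min\{\ell_X(a-3B)_+,\lambda\}\,1\{\ell_X\le\lambda\},\qquad
\xi_X=\ell_X\tilde a\,1_{H^c}+z,\qquad \xi_Y=\ell_Y\tilde b\,1_{H^c}.
$$
List the independent variables $\xi_X(X_i)$ and $\xi_Y(Y_j)$ as $\xi_1,\dots,\xi_{R+S}$. Let $Z(\phi)$ be their sum. Its mean is
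$$
\bar Z(\phi)=\int_{H^c}\rho\,d\nu+R\,E_Pz .
$$
Let $W$ be the total load of the sample points in $H$, so that $EW\le2\delta$. By (2),
$$
\mathcal L_f(\phi)-\mathcal L_f(r)\ge Z(\phi)-BW. \tag{4}
$$

Put $\Gamma=36B\lambda$. Then $|\xi_i|\le\Gamma$, and Lemma B.1(4) gives
$$
\sum_iE\xi_i^2\le2\lambda\int_{H^c}(\tilde a^2+\tilde b^2)\,d\nu+2\lambda R\,E_Pz\le\Gamma\bar Z .
$$
Each $\xi_i$ is also $\Gamma$-Lipschitz in $h$. Indeed, wherever $\xi_X$ varies with $h$, we have $\ell_X\le\lambda$ and $\ell_Xa\le4B\lambda$, so Lemma B.1(2) bounds its derivative by $4eB\lambda$. The same argument applies to $\xi_Y$.

**Step 2: uniform control.** Let $\eta_i=\xi_i-\xi_i^2/(4\Gamma)$. Then
$$
\frac{\bar Z}2-Z\le\sum_i\Big(E\xi_i-\xi_i-\frac{E\xi_i^2}{2\Gamma}\Big)
=\sum_i\Big(E\eta_i-\eta_i-\frac{E\xi_i^2+\xi_i^2}{4\Gamma}\Big).
$$
Introducing an independent copy of the data and random signs $\sigma_i$ gives
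$$
E\sup_\Phi\Big(\frac{\bar Z}2-Z\Big)\le2E\sup_\Phi\sum_i\Big(\sigma_i\eta_i-\frac{\xi_i^2}{4\Gamma}\Big).
$$
Condition on the data. Each summand is $2\Gamma$-Lipschitz in $h$, so passing to the net of Definition 2.1 costs at most $2\Gamma$. Since $|\eta_i|\le\frac54|\xi_i|$, the moment generating function of the sum at $1/(4\Gamma)$ is at most $1$ for each fixed $\phi$. The expected maximum over the net is therefore at most $4\Gamma k$. Hence
$$
E\sup_\Phi(\bar Z/2-Z)\le12\Gamma k .
$$

By Lemma B.1(3), some $\phi_0\in\Phi$ has $E[\mathcal L_f(\phi_0)-\mathcal L_f(r)]\le\varepsilon^2\nu(\Omega)\le\delta$. This is the only use of the accuracy condition. Since $\mathcal L_f(\hat\phi)\le\mathcal L_f(\phi_0)$, inequality (4) yields $E\bar Z(\hat\phi)\le CB\delta$.

Write $\hat\phi=re^h$ and
$$
U=\int\bar h^2d\nu+E_P\big[(w(\hat\phi)\wedge\lambda R)\,1\{h>1\}\big].
$$
The first term is at most $3\bar Z(\hat\phi)+\nu(H)$. For the second, note that $w(\hat\phi)=w(r)a'$. On $\{h>1,\ \ell_X\le\lambda\}$, Lemma B.1(2) bounds the integrand by $eR(\ell_X\tilde a+z)$, and there $\tilde a\le\min(3\rho,3B)$. On $\{\ell_X>\lambda\}\subseteq H$, the integrand is at most $w(r)$. Thus $U\le12\bar Z(\hat\phi)+10B\delta$, and
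$$
EU\le CB\delta. \tag{5}
$$

**Step 3: conversion to $L_p$.** If $\nu(\Omega)\le2\delta$, take $M=0$. The error is then $\|r\|_p\le\sqrt2\,\omega(\delta)$.

Otherwise choose $M>0$ and a set $E$ with $\{r>M\}\subseteq E\subseteq\{r\ge M\}$ and $\nu(E)=2\delta$. We have $w(M)\le\lambda R$, since otherwise $E\subseteq H$. As $u^p/w(u)$ is nondecreasing,
$$
\big(2\delta M^p/w(M)\big)^{1/p}\le\|r1_E\|_p\le\sqrt2\,\omega(\delta). \tag{6}
$$
Pointwise,
$$
|\hat\phi\wedge M-r|\le r1_E+2r\bar h+(\hat\phi\wedge M)1\{h>1\},
$$
$$
(\hat\phi\wedge M)^p\le\frac{M^p}{w(M)}\,\big(w(\hat\phi)\wedge\lambda R\big).
$$
Together with (6) and $\|r\bar h\|_p\le\omega(U)$, these give
$$
\|\hat\phi\wedge M-r\|_p\le C\big(1+(U/\delta)^{1/2}+(U/\delta)^{1/p}\big)\,\omega(\delta).
$$
Take expectations and use (5). ∎

### B.3 Lower Bound in Theorem 3.3

All models below have at most $e^k$ members and satisfy the range condition with $B=1$. The errors we exhibit are underestimates, so no ceiling reduces them. Put $A=\varepsilon^2\nu(\Omega)$, and let $C_0$ be a large absolute constant.

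**Case 1: $A\ge C_0\Delta$.** Choose $0\le h\le1$ with $\int h^2d\nu\le A$ and $\|rh\|_p\ge\omega(A)/2$. Let $\Phi=\{re^\varepsilon,\ re^{-h/6}\}$. By Lemma B.1, the first member has excess risk at least $A/3$ and the second at most $A/36$.

Apply Lemma B.2 with $\lambda=\Delta$. For each member, (2) deviates from its mean by at most $8\Delta+\sqrt{8\Delta A}\le A/20$ in expectation. So the second member is the minimizer with probability at least $1/2$. Its error is at least $\|rh\|_p/12\ge c\,\omega(\delta)$.

In the remaining cases $\omega(\delta)\le C\omega(\Delta)$, and our models contain $r$. Call the $X_i$ in $\Omega_+$ and the $Y_j$ in $\Omega_-$ *minority points*, and the other sample points *majority points*. In a set $E$, the expected number of minority points is $m(E)$, and the expected load of the majority points is $\nu(E)$.

**Case 2: $A<C_0\Delta$ and $m(\Omega)\ge1$.** Let $J=\lfloor k\wedge m(\Omega)\rfloor$ and $\lambda=\Delta/J$, and take $H$ from Lemma B.2. Assumption 3.1 implies
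$$
\min(\ell_X,\ell_Y)\le w(R/S)/R\le\max(\ell_X,\ell_Y)
$$
everywhere. A set of overlap $J$ thus has $\nu$-mass at least $Jw(R/S)/R$, so $w(R/S)/R\le\lambda$. Hence every majority point has load at most $\lambda$.

Choose a set $E$, contained in $\Omega_+$ or in $\Omega_-$, with $m(E)\le k$ and $\nu(E)\ge\Delta/4$. Then $m(E)\le2J$. Put $\sigma=1$ if $E\subseteq\Omega_+$, and $\sigma=-1$ otherwise. Choose $0\le h\le1$ with $\int h^2d\nu\le\Delta$ and $\|rh\|_p\ge\omega(\Delta)/2$.

Partition $\Omega$ into $4J$ sets with equal shares of the five measures $1_Em$, $1_E\nu$, $1_H\nu$, $h^2\nu$ and $(rh)^pP$. Name $2J$ of these sets $U_1,\dots,U_J,V_1,\dots,V_J$. With $\eta=10^{-6}$, let $\Phi$ consist of
$$
\phi_\theta=r\exp\Big(\sum_{j=1}^J\theta_j\big(\sigma1_{E\cap U_j}-\eta h1_{V_j}\big)\Big),\qquad\theta\in\{0,1\}^J .
$$
The loss is a sum of convex functions of the separate coordinates $\theta_j$. We bound its derivative in $\theta_j$ at $\theta_j=1$.

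*Contribution of $E\cap U_j$.* Let $W_j$ be the load of its majority points. Then $EW_j\ge\lambda/16$ and $EW_j^2\le(EW_j)^2+\lambda EW_j\le17(EW_j)^2$. By the Paley–Zygmund inequality, $W_j\ge\lambda/32$ with probability at least $1/68$.

The set contains no minority point with probability at least $1/2$. These two events depend on different samples, so both occur with probability at least $1/136$. In that event, Lemma B.1(1) shows that the contribution is at most $-\lambda/(32e)<-\lambda/100$.

*Contribution of $V_j$.* Call it $D_j$. Its terms are bounded by $3\eta h$ times the loads. Lemma B.1(3) gives $|ED_j|\le2\eta^2\int_{V_j}h^2d\nu$. Since $\int_{V_j}h^2d\nu$ and $\nu(H\cap V_j)$ are at most $\lambda/4$, Lemma B.2 gives $E|D_j|\le6\eta\lambda$. Hence $\Pr(|D_j|\ge\lambda/100)<1/272$.

With probability at least $1/272$ the derivative is therefore negative, and by convexity every minimizer has $\theta_j=1$. If a fraction $\kappa$ of the coordinates equal $1$, the error is at least
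$$
\frac\eta2\|rh\|_p(\kappa/4)^{1/p}\ge\frac{\eta\kappa}8\|rh\|_p .
$$
Since $E\kappa\ge1/272$, the bound follows.

**Case 3: $A<C_0\Delta$ and $m(\Omega)<1$.** Choose disjoint sets $E_1,E_2$, each carrying a quarter of both $m$ and $r^pP$. Let $\Phi=\{r,\phi_1,\phi_2\}$, where
$$
\phi_i=r\exp\big(-\tfrac141_{E_i}+1_{E_{3-i}\cap\Omega_+}\big).
$$
With probability at least $1/2$, there is no minority point in $E_1\cup E_2$. Let $W_i$ be the load in $E_i\cap\Omega_+$. On this event, Lemma B.1 gives
$$
\mathcal L_f(\phi_i)-\mathcal L_f(r)\le W_i/2-(1-e^{-1})W_{3-i}.
$$
The two right sides have a nonpositive sum, so one of $\phi_1,\phi_2$ is a minimizer. Its error is at least $c\|r\|_p\ge c\,\omega(\delta)$. ∎

### B.4 Proof of Theorem 3.5

**Upper bound.** Let $K=\lceil40k\rceil$, and split the $P$-sample into three parts of size $n=\lfloor R/3\rfloor$. Let $p'$ be the conjugate exponent of $p$. For a random variable $v$ define the norm
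$$
\|v\|_*=\sup\big\{(E|vh|^p)^{1/p}:\ 0\le h\le1,\ Eh^2\le k/R\big\},
$$
where $h$ may use auxiliary randomness. It depends only on the law of $v$, and $\|v\|_*\le\|v\|_p$.

Under $P$ we have $\|r\|_*\le\mathcal E_p^*$. To see this, replace $h$ by $E[h^2\mid x]^{1/2}$, which is feasible for $\mathcal E^*_p$ because $m\le RP$. Then use Jensen's inequality if $p\le2$, and (3) with Proposition 3.4 if $p\ge2$.

*Clipping.* Given $v\ge0$ and $n$ sample points with empirical law $\hat P$, let $v^\flat$ be $v$ clipped at its $K$-th largest sample value. With probability at least $1-14e^{-K/6}$,
$$
P(v\ne v^\flat)\le\frac{2K}n,\qquad \tfrac12\hat P(v^\flat>s)\le P(v^\flat>s)\le4\hat P(v^\flat>s)\quad\text{for all }s. \tag{7}
$$
Indeed, represent the sample values as a nonincreasing function of uniform variables with order statistics $u_{(j)}$, and put $u_{(n+1)}=1$. If $j$ values exceed $s$, then $u_{(j)}\le P(v>s)\le u_{(j+1)}$. Chernoff's bounds give $j/(2n)\le u_{(j)}\le2j/n$ for all $K\le j\le n$, except with probability $\sum_{j\ge K}2e^{-j/6}$. This proves (7).

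On (7), both $\|v^\flat\|_p^p$ and $\|v^\flat\|_*^p$ lie between $1/2$ and $4$ times their values under $\hat P$. For the second quantity, observe that a tail bound with factor $4$ (or $2$) becomes stochastic domination after multiplying the variable by an independent Bernoulli variable of mean $1/4$ (or $1/2$).

*Mean estimation.* The mean $\bar v$ of $n'$ independent copies of an integrable $v$ satisfies
$$
E|\bar v-Ev|\le3\sup\{E|v|h:\ 0\le h\le1,\ Eh^2\le1/n'\}. \tag{8}
$$
This is an elementary case of the inequalities of Johnson and Schechtman (1989). If $\Pr(v\ne0)\le1/n'$, take $h=1\{v\ne0\}$. Otherwise choose $s$ such that $h=\min(1,|v|/s)$ has $Eh^2=1/n'$. The sample mean of $s\,\mathrm{sgn}(v)h$ has standard deviation at most $sEh^2\le E|v|h$. The remainder contributes at most $2E(|v|-s)_+\le2E|v|h$.

Let $\hat E_P$ and $\hat E_Q$ denote medians of $K$ block means, computed from the third part of the $P$-sample and from the $Q$-sample. Combine (8) with the inequalities of Hölder, Markov and Hoeffding. For fixed bounded $v,t$, except with probability $2e^{-K/8}$,
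$$
|\hat E_P[vt]-E_P[vt]|\le C\|v\|_*\|t\|_{p'},\qquad|\hat E_Q[t]-E_Q[t]|\le C\mathcal E_p^*\|t\|_{p'}. \tag{9}
$$
The second bound uses $E_Q[|t|h]=E_P[|t|rh]$ and $m\le SQ$.

*The estimator.* Use the first part of the $P$-sample to form $\phi^\flat$ for each $\phi\in\Phi$. For each pair $\phi,\psi\in\Phi$ let $g=\phi^\flat-\psi^\flat$. Use the second part to form $|g|^\flat$ and its empirical $L_p$ norm $\hat s$. Define
$$
t_{\phi,\psi}=\mathrm{sgn}(g)\,(|g|^\flat/\hat s)^{p-1},
$$
with $t_{\phi,\psi}=0$ if $\hat s=0$. Let $\phi_1$ minimize
$$
\mathcal J(\phi)=\|\phi^\flat\|_{*,\hat P}+\max_{\psi\in\Phi}\big|\hat E_P[\phi^\flat t_{\phi,\psi}]-\hat E_Q[t_{\phi,\psi}]\big|,
$$
where $\hat P$ is the empirical law of the first part. Output $\tilde\phi=\phi_1^\flat$.

*Analysis.* Condition successively on the parts of the sample. All required instances of (7) and (9) hold except with probability $30e^{2k-K/8}\le e^{-k}$. On this event, $t=t_{\phi,\psi}$ satisfies $\|t\|_{p'}\le4$ and $E_P[gt]\ge\frac12\||g|^\flat\|_p$. Since $|g|$ is clipped on a set of probability at most $Ck/R$,
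$$
\|g\|_p\le2E_P[gt]+C\|g\|_*. \tag{10}
$$

Let $\phi_0$ minimize $\|\phi-r\|_p$, and put $e_0=\|\phi_0-r\|_p+\mathcal E_p^*$. Pointwise, $|\phi_0^\flat-r|\le|\phi_0-r|+r1\{\phi_0\ne\phi_0^\flat\}$. So $\|\phi_0^\flat-r\|_p\le Ce_0$ and $\|\phi_0^\flat\|_*\le Ce_0$. By (9), $\mathcal J(\phi_0)\le Ce_0$, and hence $\mathcal J(\phi_1)\le Ce_0$.

It follows that $\|\phi_1^\flat\|_*\le Ce_0$. By (9) again, $|E_P[(\phi_1^\flat-r)t]|\le Ce_0$ for $t=t_{\phi_1,\phi_0}$. Hölder's inequality gives the same bound for $\phi_0^\flat$. Applying (10) to $g=\phi_1^\flat-\phi_0^\flat$ gives $\|g\|_p\le Ce_0$, which proves the claim.

**Lower bound.** Let $0\le h\le1$ and an integer $J\ge1$ satisfy $\int h^2dm\le2J$. At the cost of a factor $2$ in $\|rh\|_p$, assume that $h$ is supported in $\Omega_+$ or in $\Omega_-$. Partition $\Omega$ into $2J$ sets $U_j,V_j$ with equal shares of $hm$, $h^2m$ and $(rh)^pP$. For $\sigma\in\{\pm1\}^J$ put
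$$
\psi_\sigma=\frac h8\sum_j\sigma_j(1_{U_j}-1_{V_j}).
$$
If $h$ is supported in $\Omega_+$, use the pairs $((1+\psi_\sigma)P,\,Q)$. Otherwise use $(P,\,(1+\psi_\sigma)Q)$. These are pairs of probability measures.

Change one sign. Bounding KL by $\chi^2$, the two laws of the data have divergence at most $\frac87\int_{U_j\cup V_j}(h/4)^2dm\le\frac17$. By Pinsker's inequality, their total variation distance is below $1/2$. The two ratios differ by at least $rh/4$ on $U_j\cup V_j$.

Given an estimator, decode $\sigma_j$ by the nearer of the two ratios in $L_p(P)$ on $U_j\cup V_j$. For uniform $\sigma$, the fraction $\kappa$ of wrong signs has mean at least $1/4$. The $L_p(P)$ error is at least $\frac18\|rh\|_p\kappa^{1/p}$. Since $P'\ge\frac78P$, some pair has expected error at least $c\|rh\|_p$.

If $\mathcal E_p^*\ge\varepsilon\|r\|_p$, take $h$ nearly attaining $\mathcal E^*_p$, take $J=\lfloor k\rfloor$, and let $\Phi$ be the set of the $2^J$ ratios. Otherwise take $h=\varepsilon$, $J=\lceil m(\Omega)\rceil$ and $\Phi=\{r\}$. ∎

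### B.5 Proof of Theorem 3.6

By Theorem 3.3 we may work with $\mathcal E_{f,p}$. Definition 3.2 shows that $f''\asymp g''$ implies equivalence. Normalize $w(1)=1$, and put $\gamma_f(u)=w(u)/(u\wedge1)$. This function is nonincreasing on $(0,1]$, nondecreasing on $[1,\infty)$, and lies in $[1,2]$ on $[1/2,2]$.

When $R=S=N$, we have $d\nu/dm=\gamma_f(r)/N$. Write $n=N/k$. For the logistic loss $\gamma_f\asymp1$, so $\mathcal E_{f,p}\asymp\mathcal E^*_p$ at $\varepsilon=0$. In (a) and (b), optimality therefore means equivalence to the logistic loss.

For $s>0$, $t\ge2$ and large $n$, define a *test pair* as follows. The ratio equals $s$ on a set of overlap $k$, and takes the values $1/2$ and $t$ elsewhere. The masses of the two latter sets are fixed by normalization and have positive limits as $n\to\infty$. For this pair,
$$
\Delta\asymp\max\{\gamma_f(s),\gamma_f(t)\}/n .
$$
Here and in the next two paragraphs, the constants in estimates for a single loss are absolute once $n$ is large.

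**(a)** Take $t=2$. On the two large sets, $r$ and $w(r)$ lie in $[1/2,2]$, so they contribute an amount of order $\sqrt\Delta$ to $\mathcal E_{f,p}$. The small set contributes $O(n^{-1/p})=o(n^{-1/2})$. Hence $\mathcal E_{f,p}\asymp\sqrt{\gamma_f(s)/n}$. Equivalence forces $\gamma_f\asymp\gamma_g$, that is, $f''\asymp g''$.

**(b)** Suppose $\gamma_f$ is bounded on $(0,1]$. Up to equivalence we may take $w(u)=u$ there. Then $d\nu/dm$ is nondecreasing in $r$, so $\Delta$ is attained by a top set $E^*$ of overlap $k\wedge m(\Omega)$. Proposition 3.4 gives $\mathcal E_{f,p}=\|r1_{E^*}\|_p=\mathcal E_p^*$.

Conversely, for a test pair with $s\le1$, Proposition 3.4 gives
$$
\mathcal E_{f,p}^p=\frac{t^p\Delta}{w(t)}\asymp\frac{t^p}n\max\Big\{1,\frac{\gamma_f(s)}{\gamma_f(t)}\Big\}.
$$
Suppose $f$ and $g$ are equivalent. Taking $t=2$ shows that $\gamma_f\asymp\gamma_g$ on $(0,1]$. With $g$ logistic, this proves that the condition for optimality is necessary. If both functions are unbounded on $(0,1]$, fix $t$ and let $s\to0$. This gives $\gamma_f(t)\asymp\gamma_g(t)$ uniformly in $t\ge2$, so $f''\asymp g''$.

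**(c)** For the KL loss, $d\nu/dm=\max(r/R,1/S)$ is nondecreasing in $r$ for all $R,S$. So $\mathcal E_{f,p}=\mathcal E_p^*$, as in (b).

Conversely, let $r$ take two values $s<1<t$, let $R\ge tS$, and let $S/k$ be large. Then $m=SQ$ and $\Delta=kw(s)/(Ss)$. Proposition 3.4 gives
$$
\big(\mathcal E_{f,p}/\mathcal E_p^*\big)^p=\frac{w(s)/s}{w(t)/t}.
$$
This is bounded over all $s<1<t$ only if $w(u)\asymp u$.

**(d)** Let $r=t>1$ on a set of $P$-mass $t^{-p}/4$, and let $r$ be constant elsewhere. The constant lies in $[3/4,1]$, so $\nu(\Omega)\ge1/2$ and $\|r\|_p\le2$. Take $\varepsilon^2=w(t)/t^p\le1$. Then $\nu(r=t)\le\delta$, so $\mathcal E_{f,p}\ge1/4$ for every $N$.

On the other hand, $\varepsilon\|r\|_p+\mathcal E_p^*\le2\varepsilon+o(1)$ as $N\to\infty$. If $p>1$, then $\varepsilon\to0$ as $t\to\infty$, because $w(t)\le t$. If $p=1$, an optimal loss has bounded $w$ by (a), and again $\varepsilon\to0$. In both cases optimality fails. ∎

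### B.6 Proofs for Section 3.2

**The table.** Since $\gamma_f$ first decreases and then increases, $\Delta$ is within a factor $2$ of the larger $\nu$-mass of the two end intervals of overlap $k$. For $r=2x$, the left interval is $(0,n^{-1/2})$, so $\Delta\asymp n^{-(1+\alpha)/2}$. Proposition 3.4 gives $\mathcal E_{f,2}\asymp\sqrt\Delta$.

For $r=\frac23x^{-1/3}$, the left interval is $(0,1/n)$, so $\Delta\asymp n^{-1+\alpha/3}$. Since $E_P[r^2/w(r)]<\infty$, the Cauchy–Schwarz inequality and a constant choice of $h$ give $\mathcal E_{f,1}\asymp\sqrt\Delta$. For the logistic loss, $\Delta\asymp1/n$ in both cases.

*Proof of Corollary 3.7.* Here $\nu=Q$. Both $dQ/dm$ and $dP_p/dm$ are nondecreasing in $r$. So a top set of overlap $k\wedge m(\Omega)$ serves as $E_f$, and it maximizes $P_p$ among sets of overlap at most $k$. For $p=1$, the Cauchy–Schwarz inequality and a constant $h$ give $\mathcal E_{f,1}=\sqrt\Delta=\sqrt\tau$.

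The set $\{\ell\ge\log n\}$ has $P$-mass at most $1/n$, which gives the lower bound. Now let $m(E)\le k$. On $\{r<1\}$ we have $P_p\le Q$, so $P_p(E\cap\{r<1\})\le1/n$. The set $E\cap\{r\ge1\}$ has $P$-mass at most $1/n$, so its part in $\{\ell\le\log n-t\}$ has $P_p$-mass at most $e^{-t}$. ∎

*Proof of Corollary 3.8.* Put $y=x_1/\mu$. Under $P_s$, the density of $y$ is proportional to $e^{-(y-s)^2D}$. Rescale $f$ so that $\nu=P_\alpha$. Then
$$
\log\Big(k\frac{d\nu}{dm}\Big)=-D\Big[(y-\alpha)^2+\min\{\beta_1^2-y^2,\ \beta_2^2-(y-1)^2\}\Big],
$$
which is convex in $y$.

Suppose the three inequalities hold. Choose $t\in(p-\alpha,\beta_3)$ so close to $p-\alpha$ that the minimum is positive at $y=\alpha\pm t$. Then $k\,d\nu/dm\le e^{-t^2D}$ on $\{|y-\alpha|\le t\}$. The complement has $\nu$-mass at most $2e^{-t^2D}$. Hence $\delta\le4e^{-t^2D}$. For fixed $t'\in(p-\alpha,t)$ and large $D$, it follows that $E_f\subseteq\{y>\alpha+t'\}$. So $\tau\le e^{-(\alpha+t'-p)^2D}$.

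For the converse, it suffices to find a fixed $y_0<p$ with $\nu(y>y_0)\le\delta$, since then $\tau\to1$.

- If $\beta_1<p$, take $y_0=\beta_1$. The set $\{y>\beta_1\}$ has overlap at most $k$.
- If $\beta_2<p+1-2\alpha$, take $y_0=2\alpha-1+\beta_2$. The set $\{y<1-\beta_2\}$ has overlap at most $k$, and by symmetry it has the same $\nu$-mass as $\{y>y_0\}$.
- If $\beta_3<p-\alpha$, take $y_0=\alpha+\beta_3$. Then $\nu(y>y_0)\le\varepsilon^2$.

Proposition 3.4 completes the proof. ∎

*Proof of Proposition 3.9.* Let $N=R=S$ and normalize $\nu=P_\alpha$. Put $z=x-\alpha\mu e_1$, $\bar z=(1,z)$ and $h=\theta\cdot\bar z$. On $\{|z_1|\le\sqrt\mu\}$ we have $N\ell_X\le\exp(\alpha^2D+\mu^{3/2})$. The complement has $\nu$-mass at most $2e^{-\mu/2}$.

Let $v$ be a fixed function that is square integrable under the standard Gaussian. Following Chatterjee and Diaconis (2018), use the variance on the first set and the Cauchy–Schwarz inequality on the second. If $\beta>\alpha$, this gives
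$$
\sum_i\ell_X(X_i)\,v(z(X_i))=\int v(z)\,d\nu+O_P(e^{-\mu/4}). \tag{11}
$$
The same statement holds for the loaded $Q$-sample if $\beta>1-\alpha$.

Suppose $\beta>\alpha$. By (11), the gradient of the loss at $\theta=0$ is $O_P(e^{-\mu/4})$. On the unit ball, the Hessian is at least $\alpha\sum_i(\ell_Xe^{-|\bar z|}\bar z\bar z^{\top})(X_i)$, which converges in probability to a positive definite matrix. By convexity, a minimizer exists with probability tending to one, and $|\hat\theta|=O_P(e^{-\mu/4})$. Under $P_p$, the function $h$ is then Gaussian with mean and standard deviation $O_P(\mu e^{-\mu/4})$. The relative error $(E_{P_p}|e^h-1|^p)^{1/p}$ tends to zero.

Suppose $\beta<\alpha$. With probability tending to one, every $X_i$ has first coordinate at most $\beta\mu+1$, and every $Y_j$ has first coordinate at least $(1-\beta)\mu-1$. At a stationary point, the two samples have equal means under the respective weights $\ell_Xe^{\alpha h}$ and $\ell_Ye^{-(1-\alpha)h}$. If $\beta<1/2$, this is impossible for large $\mu$.

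If $1/2\le\beta<\alpha$, then $\beta>1-\alpha$. Apply (11) to the $Q$-sample with $v=|z|e^{|z|}$ and $v=e^{-|z|}$. Uniformly over $|\nabla h|\le1$, the weighted $Q$-mean of $z_1$ is $O_P(1)$. The weighted $P$-mean is at most $1-(\alpha-\beta)\mu$. So with probability tending to one, every minimizer has $|\nabla h|>1$. Then $P_p(|h|\ge1/2)\ge1/2$, and the relative error is at least $(1-e^{-1/2})/2>1/6$. ∎
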